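\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\hbbW}{\widehat{\mathbb{W}}}
\newcommand{\hbbX}{\widehat{\mathbb{X}}}
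\DeclareMathOperator{\tr}{tr}

\title{A sampling theorem for Brownian signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We determine how finely a Brownian motion must be sampled so that its piecewise linear interpolation reproduces every linear functional of the time-extended signature up to level $N$ with small relative $L^2$-error. The critical number of steps is $N^3$. For $n\ge N^3$ equal steps, the worst relative error has exact order $N^3/n+N\sqrt{(\log N)/n}$, where the second term is absent in dimension one. For $N\le n\le N^3$ it grows exponentially in $\sqrt{N^3/n}$, and no other choice of sampling times avoids this. The cubic threshold is caused by the interpolation, since conditional expectations given the same samples need only $n\gg N^2\log N$. As a consequence, least-squares signature approximations, evaluated on interpolated paths, converge for every square-integrable target if and only if $N^3/n$ stays bounded.
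\end{abstract}

\maketitle

\section{Introduction}

A signature model represents a path-dependent quantity as a linear combination of iterated integrals of the driving path. Two parameters have to be fixed before such a model can be evaluated. The first is the level $N$ at which the signature is truncated. The second is the partition $\pi$ along which the path is observed, because what one computes is the signature of the piecewise linear interpolation.

Ceylan and Pr\"omel \cite{CP} treat these parameters one after the other. For a fixed partition, they prove that linear functionals of the discrete-time signature are dense in $L^p$. For a fixed linear functional $\bl$, they show that passing from the time-extended Brownian signature $\hbbW$ to its discrete-time counterpart $\hbbW^\pi$ causes an error of at most $C_{\bl}|\pi|^{1/2}$, see \cite[Lemma~4.5]{CP}. The solution of a stochastic differential equation is then approximated by first selecting $\bl$ through a density argument and afterwards refining $\pi$, see \cite[Corollary~5.2]{CP}. Since $C_{\bl}$ depends on the coefficients of $\bl$, this does not tell how fine the partition has to be.

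A density argument, like a least-squares fit, does control the $L^2$-norm of $\bl(\hbbW)$. We therefore ask: \emph{how many observations are needed so that all functionals of level $N$ are reproduced with an error that is small compared with their own $L^2$-norm?} On the time interval $[0,1]$, this is a question about
\begin{equation*}
  \cE(N,\pi):=\sup_{\bl\text{ of level}\le N}\frac{\|\bl(\hbbW^\pi_1)-\bl(\hbbW_1)\|_{L^2}}{\|\bl(\hbbW_1)\|_{L^2}}.
\end{equation*}

In this paper, we show that the critical number of observations is $N^3$. More precisely, for a $d$-dimensional Brownian motion and the uniform partition $\pi_n$ with $n$ steps, we prove (Corollary~\ref{cor:main}) that
\begin{align*}
  \cE(N,\pi_n)&\asymp \frac{N^3}{n}+1_{\{d\ge2\}}\,N\sqrt{\frac{\log N}{n}} &&\text{for } n\ge N^3,\\
  \log\bigl(1+\cE(N,\pi_n)\bigr)&\asymp\sqrt{N^3/n} &&\text{for } N\le n\le N^3,
\end{align*}
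with constants depending only on $d$. Thus polynomially many steps suffice, although the supremum runs over a space of dimension $(d+1)^N$. The exponential growth below the threshold occurs for every partition with $n$ steps, and the same threshold and growth hold for non-anticipative functionals (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The observations themselves already determine all functionals of level $N$ accurately when $n\gg N^2\log N$, and for $d\ge2$ this is sharp (Theorem~\ref{thm:sampling}).

The exponent three can be guessed from the second Wiener chaos. A polynomial kernel of degree $N$ can concentrate within distance $N^{-2}$ of the diagonal. The corresponding functional measures the quadratic variation at that scale and has relative fluctuations of order $1/N$, while linear interpolation changes its mean by a relative amount $N^2/n$. The main work is to show that the higher chaoses, whose order may be as large as $N$, do not move this threshold, and to find the growth they produce below it. The upper bound rests on a polynomial inequality on simplices that controls all clusters of nearby time points at once (Proposition~\ref{prop:poly}). The lower bound rests on a positivity property of the interpolation bias (Lemma~\ref{lem:positivity}).

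Let us compare this with earlier work. At a fixed level, the strong rate $n^{-1/2}$ for the Brownian signature is due to Friz and Riedel \cite{FR}, and its optimality goes back to Clark and Cameron \cite{CC}. Weak rates are obtained in \cite{NX,Huber}. The closest result is that of Abi Jaber, Bastide, P\'echeul and Rey \cite{ABPR}. They prove the rate $n^{-1/2}$ in $L^p$, and $n^{-1}$ at the grid points if $d=1$, uniformly in the level, under a growth condition on the coefficients. Within their class, level and mesh can be chosen independently. We impose no condition on the coefficients and find that the two parameters are then coupled, see Remark~\ref{rem:ABPR}. Bourdon, Jourdain and Andr\`es \cite{BJA} show that linear independence of signature coordinates survives interpolation on sufficiently fine grids. For Brownian motion, the inequality $\cE(N,\pi)<1$ is a quantitative form of this. Finally, the classical model for our result is the theorem of Coppersmith and Rivlin \cite{CR}, by which a polynomial of degree $N$ that is bounded at $n$ equidistant points can be exponentially large in $N^2/n$ between them. To our knowledge, the corresponding question for signatures has not been considered. Our results concern Brownian motion and $L^2$-norms only.

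\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:prelim} introduces the errors under study and expresses them through iterated It\^o integrals. Section~\ref{sec:poly} contains the polynomial inequalities. The sampling theorem is proved in Section~\ref{sec:main} and applied to least-squares approximation in Section~\ref{sec:appl}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $W$ is a $d$-dimensional Brownian motion on $[0,1]$. A general horizon $T$ is covered by scaling, with $|\pi|$ replaced by $|\pi|/T$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\subsection{Signatures and discretization errors}

For a word $w$ in the letters $0,\ldots,d$, let $\langle e_w,\hbbW_t\rangle$ be the corresponding iterated Stratonovich integral of $s\mapsto(s,W_s)$ over $[0,t]$, where the letter $0$ stands for time. For a Lipschitz path $X$, we define $\hbbX_t$ in the same way with ordinary integrals. We write $\cL_N$ for the space of functionals $\bl=\sum_{|w|\le N}\ell_w\langle e_w,\cdot\rangle$ with $\ell_w\in\R$.

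A partition $\pi=\{0=t_0<\cdots<t_n=1\}$ has cells $I_i:=(t_{i-1},t_i]$ of length $h_i$ and mesh $|\pi|:=\max_ih_i$. Let $\xi_i:=W_{t_i}-W_{t_{i-1}}$ and $\cF_\pi:=\sigma(\xi_1,\ldots,\xi_n)$, and let $\hbbW^\pi$ be the time-extended signature of the piecewise linear interpolation of $W$ along $\pi$. For $\bl\in\cL_N$ we set
\begin{equation*}
  F_t:=\bl(\hbbW_t),\qquad F^\pi_t:=\bl(\hbbW^\pi_t),\qquad \bar F^\pi_t:=\E[F_t\mid\cF_\pi].
\end{equation*}
Let $\|\cdot\|_2$ be the norm of $L^2(\Omega)$. The \emph{total error} $\cE(N,\pi)$, the \emph{interpolation error} $\cI(N,\pi)$ and the \emph{sampling error} $\cS(N,\pi)$ are the smallest constants such that
\begin{equation*}
  \|F^\pi_1-F_1\|_2\le\cE\|F_1\|_2,\qquad \|F^\pi_1-\bar F^\pi_1\|_2\le\cI\|F_1\|_2,\qquad \|\bar F^\pi_1-F_1\|_2\le\cS\|F_1\|_2
\end{equation*}
for all $\bl\in\cL_N$. Their non-anticipative versions $\cE_\Lambda,\cI_\Lambda,\cS_\Lambda$ are defined by measuring the whole processes in the norm $\|Y\|_\Lambda:=(\int_0^1\|Y_t\|_2^2\dd t)^{1/2}$. Since $F^\pi_t$ is $\cF_\pi$-measurable, in both cases
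\begin{equation}\label{eq:split}
  \max\{\cI,\cS\}\le\cE\le\cI+\cS\qquad\text{and}\qquad\cS\le1.
\end{equation}

\subsection{Essentials on iterated It\^o integrals}

For an interval $I$, let $\Delta_m(I):=\{s\in I^m:s_1\le\cdots\le s_m\}$. For $f\in L^2(\Delta_m(I);(\R^d)^{\otimes m})$, with norm $\|f\|$, we consider the iterated It\^o integral
\begin{equation*}
  J^I_m(f):=\int_{\Delta_m(I)}\langle f(s),\mathrm{d}W_{s_1}\otimes\cdots\otimes\mathrm{d}W_{s_m}\rangle .
\end{equation*}
Integrals of different orders are orthogonal, and $\|J_m^I(f)\|_2=\|f\|$. We drop $I$ from the notation when it is $(0,1]$ or clear from the context.

The letter $Z$ always runs over the subsets of $\{1,\ldots,m-1\}$ that contain no two consecutive integers. We equip the face $\Delta_m^Z(I):=\{s\in\Delta_m(I):s_j=s_{j+1}\text{ for }j\in Z\}$ with Lebesgue measure in its $m-|Z|$ free coordinates. The map $\tr_Z$ contracts the tensor slots $j$ and $j+1$ for each $j\in Z$.

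\begin{lemma}\label{lem:chaos}
  The processes $F=\bl(\hbbW)$ with $\bl\in\cL_N$ are exactly those of the form
  \begin{equation*}
    F_t=\sum_{m=0}^NJ_m^{(0,t]}\bigl(p_m(\cdot,t)\bigr),
  \end{equation*}
  where $p_m$ is an $(\R^d)^{\otimes m}$-valued polynomial in $(s_1,\ldots,s_m,t)$ of degree at most $N-m$. Moreover, for every Lipschitz path $X$,
  \begin{equation}\label{eq:pathwise}
    \bl(\hbbX_t)=\sum_{m=0}^N\sum_Z\bigl(-\tfrac12\bigr)^{|Z|}\int_{\Delta^Z_m((0,t])}\Bigl\langle\tr_Zp_m(s,t),\bigotimes_{j\notin Z\cup(Z+1)}\dot X_{s_j}\Bigr\rangle\dd s.
  \end{equation}
\end{lemma}

\begin{proof}
  By the It\^o--Stratonovich conversion rule, see \cite[Chapter~5]{KP}, the iterated It\^o integral of a word $w$ equals $\bl_w(\hbbW_t)$, where $\bl_w:=\sum(-\frac12)^{k}\langle e_{w'},\cdot\rangle$. Here the sum runs over all ways of producing a word $w'$ from $w$ by replacing $k\ge0$ disjoint pairs of adjacent equal non-zero letters by the letter $0$. Every replacement shortens the word, so $(\bl_w)_{|w|\le N}$ is a basis of $\cL_N$.

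  Write $w=0^{a_0}u_10^{a_1}\cdots u_m0^{a_m}$ with $u_j\ne0$. Carrying out the time integrations gives $\bl_w(\hbbW_t)=J_m^{(0,t]}(p_w(\cdot,t))$, where, with $s_0:=0$ and $s_{m+1}:=t$,
  \begin{equation*}
    p_w(s,t):=\prod_{j=0}^m\frac{(s_{j+1}-s_j)^{a_j}}{a_j!}\;e_{u_1}\otimes\cdots\otimes e_{u_m}.
  \end{equation*}
  For fixed $m$, these kernels form a basis of the polynomials of degree at most $N-m$. Finally, $\tr_Zp_w$ vanishes on $\Delta_m^Z$ unless $a_j=0$ and $u_j=u_{j+1}$ for all $j\in Z$. In that case the integral in \eqref{eq:pathwise} is $\langle e_{w'},\hbbX_t\rangle$ for the corresponding word $w'$. This proves \eqref{eq:pathwise} for $\bl_w$, and hence in general.
\end{proof}

In particular, the random variable $F_t$ determines its kernels and therefore $F^\pi_t$. We now factorize this dependence over the cells. Fix $t\in I_k$ and call $I_i':=I_i\cap(0,t]$, $i\le k$, the \emph{pieces} of $(0,t]$. On the space $\mathcal V_i$ of linear functionals of the Brownian signature over $I_i'$, let $D_i$ be the operator that replaces this signature by that of the interpolated path. By Lemma~\ref{lem:chaos}, it is well defined and
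\begin{equation}\label{eq:D}
  D_iJ_m^{I_i'}(f)=\sum_Z\bigl(-\tfrac12\bigr)^{|Z|}\Bigl\langle\int_{\Delta_m^Z(I_i')}\tr_Zf\dd s,\;(\xi_i/h_i)^{\otimes(m-2|Z|)}\Bigr\rangle
\end{equation}
for polynomial $f$. Let further $\Pi_i:=\E[\,\cdot\mid\xi_i]$. By independence of the increments, products of random variables belonging to different cells may be identified isometrically with tensor products. Chen's identity then gives $F_t\in\bigotimes_i\mathcal V_i$ and
\begin{equation}\label{eq:tensor}
  F^\pi_t=(D_1\otimes\cdots\otimes D_k)F_t,\qquad \bar F^\pi_t=(\Pi_1\otimes\cdots\otimes\Pi_k)F_t .
\end{equation}
The simplex $\Delta_m((0,t])$ is the disjoint union of the sets $\Delta_{\bm}:=\prod_i\Delta_{m_i}(I_i')$ over all \emph{patterns} $\bm=(m_1,\ldots,m_k)\in\N_0^k$ with sum $m$. The component of $F_t$ that has order $m_i$ on the $i$-th piece, for each $i$, has as its kernel the restriction of $p_m(\cdot,t)$ to $\Delta_{\bm}$.

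We use repeatedly that inequalities between non-negative Hermitian forms \emph{tensorize}, that is, $0\le A_i\le B_i$ for all $i$ implies $\bigotimes_iA_i\le\bigotimes_iB_i$.

\section{Polynomial inequalities on simplices}\label{sec:poly}

By \eqref{eq:D}, we have to control the kernels where several time points are close to each other, with constants that do not deteriorate with the number of points.

The \emph{gaps} of $s\in\Delta_m$ are $g_j:=s_{j+1}-s_j$, $j=0,\ldots,m$, where $s_0:=0$ and $s_{m+1}:=1$. Fix $h>0$ and consider the measure
\begin{equation*}
  \mu(\mathrm{d}x):=h\,\delta_0(\mathrm{d}x)+(h/x)^{1/3}1_{(0,h]}(x)\dd x,
\end{equation*}
which has mass $5h/2$ and dominates Lebesgue measure on $[0,h]$. For $S\subset\{1,\ldots,m-1\}$, let $\sigma_S$ be the product measure in the coordinates $g_0,\ldots,g_{m-1}$ whose $j$-th factor is $\mu$ if $j\in S$ and Lebesgue measure otherwise.

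A \emph{block} is a set $B=\{a,a+1,\ldots,b\}\subset\{1,\ldots,m\}$ with $b>a$. Its \emph{inner gaps} are $g_a,\ldots,g_{b-1}$. We set
\begin{equation*}
  \nabla_B:=h\,(\partial_{s_a},\partial_{s_{a+1}}),\quad\kappa(B):=3\quad\text{if }|B|=2,\qquad\quad\nabla_B:=\mathrm{id},\quad\kappa(B):=|B|-1\quad\text{if }|B|\ge3.
\end{equation*}
For a possibly empty family $\cB$ of disjoint blocks, let $\nabla_\cB:=\bigotimes_{B\in\cB}\nabla_B$ and $\kappa(\cB):=\sum_{B\in\cB}\kappa(B)$. Let $\sigma_\cB:=\sigma_S$, where $S$ indexes the inner gaps of all $B\in\cB$.

\begin{proposition}\label{prop:poly}
  Let $N\ge2$ and let $p$ be a vector-valued polynomial on $\Delta_m$ with $m+\deg p\le N$. Then, with a universal constant $C$,
  \begin{enumerate}
    \item[(i)] $\int_{\Delta_m}|\nabla p|^2\dd s\le CN^4\|p\|^2$;
    \item[(ii)] $\sum_{|S|=l}\int_{\Delta_m}|p|^2\dd\sigma_S\le C(hN^2\log N)^l\|p\|^2$ for $l=1,2$;
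    \item[(iii)] for every $\alpha>0$, summing over all families of disjoint blocks,
    \begin{equation*}
      \sum_\cB\alpha^{\kappa(\cB)}\int_{\Delta_m}|\nabla_\cB p|^2\dd\sigma_\cB\le2\exp(C\alpha hN^2)\|p\|^2.
    \end{equation*}
  \end{enumerate}
\end{proposition}

\begin{proof}
  We may assume that $m\ge1$, that $p$ is real-valued and that $\|p\|=1$.

  \textit{Step~1: From the simplex to the orthant.} Let $\rho:=g_0+\cdots+g_m$, and let $P$ be the homogeneous polynomial of degree $N-m$ in $g_0,\ldots,g_m$ that equals $p$ on $\{\rho=1\}$. The derivative $\partial_{s_j}$ corresponds to $\partial_{g_{j-1}}-\partial_{g_j}$. Put $\nu:=2(N-m)+m+1\le2N$ and $\lambda:=4N$. By homogeneity,
  \begin{equation*}
    \int_{\R_+^{m+1}}P^2e^{-\lambda\rho}\dd g=\Gamma(\nu)\lambda^{-\nu}.
  \end{equation*}
  Since the density of $\mu$ is non-increasing, we have $\int\varphi(x/\rho)\,\mu(\mathrm{d}x)\ge\rho\int\varphi\dd\mu$ for $\varphi\ge0$ and $0<\rho\le1$. Hence every homogeneous polynomial $Q$ of degree at most $N-m$ satisfies
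  \begin{equation}\label{eq:transfer}
    \int_{\R_+^{m+1}}Q^2e^{-\lambda\rho}\dd\sigma_S\dd g_m\ge\int_0^1\rho^{\nu-1}e^{-\lambda\rho}\dd\rho\int_{\Delta_m}Q^2\dd\sigma_S\ge\frac{\Gamma(\nu)}{2\lambda^{\nu}}\int_{\Delta_m}Q^2\dd\sigma_S.
  \end{equation}
  The last step is Markov's inequality for a Gamma distribution with mean $\nu/\lambda\le1/2$.

  \textit{Step~2: Laguerre expansion.} The Laguerre polynomials $L_k$ are orthonormal for $e^{-x}\dd x$ on $\R_+$ and satisfy $|L_k(x)|\le e^{x/2}$ and $L_k'=-\sum_{i<k}L_i$, see \cite[Section~5.1 and (7.21.3)]{Szego}. For $q=\sum_{k\le N}c_k\sqrt\lambda L_k(\lambda\,\cdot)$ and a non-negative non-decreasing sequence $w$, write $[q]_w:=\sum_kw_kc_k^2$. Then $\int_0^\infty q^2e^{-\lambda x}\dd x=[q]_1$ and
  \begin{equation}\label{eq:onevar}
    \int q^2e^{-\lambda x}\dd\mu\le10hN\Bigl(\sum_{k\le N}\frac1{w_k}\Bigr)[q]_w,\qquad [q']_w\le(10N)^2[q]_{(k^2w_k)_k}.
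  \end{equation}
  The first bound is the Cauchy--Schwarz inequality. The second follows from
  \begin{equation*}
    \sum_iw_i\Bigl(\sum_{k>i}c_k\Bigr)^2\le\sum_i\frac{3w_i}{\sqrt{i+1}}\sum_{k>i}k^{3/2}c_k^2\le6\sum_kk^2w_kc_k^2.
  \end{equation*}
  Expand $P=\sum_\bk a_\bk\prod_{j=0}^m\sqrt\lambda L_{k_j}(\lambda g_j)$. The numbers $v_\bk:=a_\bk^2\lambda^\nu/\Gamma(\nu)$ sum to one and vanish unless
  \begin{equation}\label{eq:budget}
    \textstyle\sum_{j=0}^m(k_j+1)\le N+1.
  \end{equation}
  Let $\beta\in\N_0^{m+1}$, and let $w^j$, $j\in S$, be non-decreasing positive sequences with $\sum_{k\le N}1/w^j_k\le A$. Tensorizing \eqref{eq:onevar} and using \eqref{eq:transfer}, we obtain
  \begin{equation}\label{eq:master}
    \int_{\Delta_m}|\partial_g^\beta P|^2\dd\sigma_S\le2\sum_\bk v_\bk\prod_{j=0}^m(10Nk_j)^{2\beta_j}\prod_{j\in S}\bigl(10hNA\,w^j_{k_j}\bigr).
  \end{equation}
  In view of \eqref{eq:budget}, claim (i) follows by taking $S=\emptyset$ and summing over $|\beta|=1$. Claim (ii) follows by taking $\beta=0$, $w^j_k=k+1$ and $A=C\log N$.

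  \textit{Step~3: Summation over blocks.} Let $\tau:=60\alpha hN$, $\epsilon:=30hN/\tau=1/(2\alpha)$ and $y_j:=\tau(k_j+1)$. For the first two inner gaps of a block with at least three elements, we use the weight $\sqrt{y_j}(1+y_j^2)$. For all other inner gaps we use $1+y_j^2$. Comparison with an integral shows that $A=3/\tau$ is admissible, so that $10hNA=\epsilon$. For a block $B=\{a,a+1\}$ we have
  \begin{equation*}
    |\nabla_BP|^2\le4h^2\sum_{j=a-1}^{a+1}|\partial_{g_j}P|^2\qquad\text{and}\qquad4h^2(10Nk_j)^2\le\epsilon^2y_j^2.
  \end{equation*}
  We apply this successively to all blocks of size two. Then \eqref{eq:master} gives
  \begin{equation*}
    \int_{\Delta_m}|\nabla_\cB p|^2\dd\sigma_\cB\le2\epsilon^{\kappa(\cB)}\sum_\bk v_\bk\prod_{j=0}^m(1+y_j^2)\prod_{B\in\cB}\chi_B,
  \end{equation*}
  where, with $a=\min B$, we set $\chi_B:=y_{a-1}^2+y_a^2+y_{a+1}^2$ if $|B|=2$ and $\chi_B:=\sqrt{y_ay_{a+1}}$ otherwise. A family contains at most one block with a given minimum. Since $\alpha\epsilon=1/2$ and $1+y^2\le e^y$ for $y\ge0$, it follows that
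  \begin{equation*}
    \sum_\cB\prod_{B\in\cB}(\alpha\epsilon)^{\kappa(B)}\chi_B\le\prod_{a=1}^{m-1}\bigl(1+y_{a-1}^2+y_a^2+y_{a+1}^2+\sqrt{y_ay_{a+1}}\bigr)\le\exp\Bigl(4\sum_jy_j\Bigr).
  \end{equation*}
  By \eqref{eq:budget}, the sum in (iii) is therefore at most $2\exp(5\tau(N+1))$.
\end{proof}

\begin{remark}
  Part \textup{(i)} is an $L^2$-Markov inequality of a known type, see e.g.~\cite{FS}, and the sharp trace inequality for a single facet is due to Warburton and Hesthaven \cite{WH}. Applying such inequalities to one gap at a time would lose powers of $N$, because it ignores that all gaps share one total degree, as expressed by \eqref{eq:budget}.
\end{remark}

The logarithm in (ii) cannot be removed.

\begin{lemma}\label{lem:log}
  For every $m\ge2$ there is a real polynomial $p$ on $\Delta_m$ of degree at most $m$ such that $\|p\|=1$ and $\sum_{j=1}^{m-1}\int_{\Delta_m^{\{j\}}}p^2\dd s\ge cm^2\log m$.
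\end{lemma}

\begin{proof}
  Let $M$ be the maximum of the sum over all such normalized polynomials. Put $K:=\lfloor m/2\rfloor$ and $H:=\sum_{k=1}^K1/k$. Define $c_k:=1/(2k\sqrt H)$ for $1\le k\le K$ and $c_k:=0$ for $k>K$, and choose $c_0>0$ with $\sum_kc_k^2=1$. Then $(c_k^2)_k$ is a probability distribution with mean $1/4$. The polynomial
  \begin{equation*}
    P(g):=\sum_{k_0+\cdots+k_m\le m}\ \prod_{j=0}^mc_{k_j}L_{k_j}(g_j)
  \end{equation*}
  satisfies $\int_{\R_+^{m+1}}P^2e^{-\rho}\dd g\le1$. A sum of $m$ independent variables with law $(c_k^2)_k$ is at most $m/2$ with probability at least $1/2$. Since $L_k(0)=1$, Parseval's identity yields
  \begin{equation*}
    \int_{\{g_j=0\}}P^2e^{-\rho}\ge\frac12\Bigl(\sum_{k=1}^Kc_k\Bigr)^2=\frac H8\qquad\text{for each }j.
  \end{equation*}
  On the slice of the orthant with a given value of $\rho$, the constant $M$ scales to $M/\rho$. Thus
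  \begin{equation}\label{eq:slice}
    \frac{(m-1)H}8\le M\int_{\R_+^{m+1}}\rho^{-1}P^2e^{-\rho}\dd g.
  \end{equation}
  Along a ray, $P$ is a polynomial $q(\rho)$ of degree at most $m$. Let $a:=\int_0^\infty q^2\rho^{m-1}e^{-\rho}\dd\rho$ and $b:=\int_0^\infty q^2\rho^me^{-\rho}\dd\rho$. The differential equation of the Laguerre polynomials with parameter $m$ gives $\int_0^\infty(q')^2\rho^{m+1}e^{-\rho}\dd\rho\le mb$. Integrating by parts, we find
  \begin{equation*}
    ma=\int_0^\infty(q^2-2qq')\rho^me^{-\rho}\dd\rho\le b+2\sqrt{mab},
  \end{equation*}
  and so $ma\le6b$. Hence the integral in \eqref{eq:slice} is at most $6/m$, and $M\ge m(m-1)H/48$.
\end{proof}

\section{The sampling theorem}\label{sec:main}

We estimate the two errors in \eqref{eq:split} separately. The interpolation error is governed by the function
\begin{equation*}
  \omega(x):=\cosh\sqrt x-1,
\end{equation*}
which behaves like $x/2$ near zero and like $e^{\sqrt x}/2$ at infinity.

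\subsection{Upper bound for the interpolation error}

We begin with the operator $R_i:=D_i-\Pi_i$ on a single piece.

\begin{lemma}\label{lem:cell}
  Let $f$ be a polynomial kernel on $\Delta_m(I_i')$.
  \begin{enumerate}
    \item[(i)] $R_iJ_m(f)=0$ if $m\le1$, and $\E[R_iJ_m(f)]=0$ if $m$ is odd.
    \item[(ii)] $\|R_iJ_m(f)\|_2^2\le C^m\sum_Zh_i^{|Z|}\int_{\Delta_m^Z(I_i')}|f|^2\dd s$.
    \item[(iii)] If $m=2$ and $I_i'=I_i$, then $\|R_iJ_2(f)\|_2^2\le Ch_i^2\int_{\Delta_2(I_i)}|\nabla f|^2\dd s$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  By scaling we may assume $h_i=1$.

  (i) This follows from \eqref{eq:D}, the identity $\Pi_iJ_1(f)=\langle\int f\dd s,\xi_i\rangle$ and the symmetry of $\xi_i$.

  (ii) For $l:=m-2|Z|$ we have $\E|\xi_i|^{2l}\le(2d)^l\,l!$, while the face $\Delta_m^Z(I_i')$ has volume at most $1/l!$. By the Cauchy--Schwarz inequality, the term of \eqref{eq:D} indexed by $Z$ has squared norm at most $(2d)^m\int_{\Delta_m^Z(I_i')}|f|^2\dd s$. There are at most $2^m$ terms, and $\|\Pi_iJ_m(f)\|_2\le\|f\|$.

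  (iii) We have $\Pi_iJ_2(f)=\langle\int f\dd s,\xi_i^{\otimes2}\rangle-\int\tr f\dd s$, and therefore
  \begin{equation*}
    R_iJ_2(f)=\int_{\Delta_2(I_i)}\tr f\dd s-\frac12\int_{I_i}\tr f(u,u)\dd u.
  \end{equation*}
  This functional is bounded on the Sobolev space $H^1(\Delta_2(I_i))$ by the trace theorem, and it vanishes on constants. Poincar\'e's inequality gives the claim.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
  Let $N\ge2$ and $|\pi|\le1/N$. Then $\cI(N,\pi)$ and $\cI_\Lambda(N,\pi)$ are at most $\omega(CN^3|\pi|)$.
\end{theorem}

\begin{proof}
  Put $h:=|\pi|$. For $\bl\in\cL_N$ and $z\in\mathbb C$, let
  \begin{equation*}
    F^{(z)}_t:=\Bigl(\bigotimes_i(\Pi_i+zR_i)\Bigr)F_t.
  \end{equation*}
  This is a polynomial in $z$, and $F^{(0)}=\bar F^\pi$, $F^{(1)}=F^\pi$ by \eqref{eq:tensor}. Suppose that $1\le|z|\le1/(hN)$, and set $\theta:=\sqrt{|z|hN}\le1$ and $\alpha:=|z|/\theta\ge1$. Then
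  \begin{equation}\label{eq:parameters}
    \frac{|z|^2}\theta\le\alpha^2,\qquad\frac{|z|^2}{\theta Nh}=\alpha^3,\qquad\alpha hN^2=\theta N.
  \end{equation}

  \textit{Step~1: One full cell.} Let $Y=\sum_mJ_m^{I_i}(f_m)$ be a finite sum with complex polynomial kernels. Put $U:=R_iJ_3(f_3)$, which is centred, $V:=R_iY-U$ and $\eta:=\theta Nh_i\le\theta$. We split $(\Pi_i+zR_i)Y$ into its mean $f_0+z\E V$ and its centred part. To these we apply $|a+b|^2\le(1+\delta)|a|^2+2\delta^{-1}|b|^2$ with $\delta=\eta$ and $\delta=\theta$, respectively. By \eqref{eq:parameters},
  \begin{equation*}
    \|(\Pi_i+zR_i)Y\|_2^2\le(1+\eta)|f_0|^2+(1+\theta)\sum_{m\ge1}\|f_m\|^2+4\alpha^2\|U\|_2^2+4\alpha^3\frac h{h_i}\|V\|_2^2.
  \end{equation*}
  Moreover, $\|V\|_2^2\le\sum_{m\ne3}2^m\|R_iJ_m(f_m)\|_2^2$. We use Lemma~\ref{lem:cell}~(iii) for $m=2$ and Lemma~\ref{lem:cell}~(ii) for $m\ge3$, together with the inequality of measures
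  \begin{equation*}
    (h/h_i)^{1/3}\bigl(h_i\delta_0+1_{[0,h_i]}\dd x\bigr)\le\mu.
  \end{equation*}
  For $m\ge4$ there are at least three inner gaps, so this inequality absorbs the factor $h/h_i$, and $\alpha^3\le\alpha^{m-1}$. With $B_m:=\{1,\ldots,m\}$, we arrive at
  \begin{equation}\label{eq:onecell}
    \|(\Pi_i+zR_i)Y\|_2^2\le\sum_{m\ge0}e^{\theta Nh_i+\theta m}\Bigl(\|f_m\|^2+1_{\{m\ge2\}}(C\alpha)^{\kappa(B_m)}\int_{\Delta_m(I_i)}|\nabla_{B_m}f_m|^2\dd\sigma_{\{B_m\}}\Bigr).
  \end{equation}

  \textit{Step~2: The terminal time.} Write $F_1=\sum_mJ_m(p_m)$ as in Lemma~\ref{lem:chaos} and tensorize \eqref{eq:onecell}. For every pattern $\bm$, the exponential factors multiply to at most $e^{2\theta N}$. Expanding the product of the brackets amounts to selecting some of the cells with $m_i\ge2$. The indices of the points in the selected cells form a family $\cB$ of disjoint blocks, and the corresponding term is
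  \begin{equation*}
    (C\alpha)^{\kappa(\cB)}\int_{\Delta_\bm}|\nabla_\cB p_m|^2\dd\sigma_\cB.
  \end{equation*}
  For a given pattern, different selections give different families. For a given family, the sets $\Delta_\bm$ are disjoint. Hence Proposition~\ref{prop:poly}~(iii) and \eqref{eq:parameters} yield
  \begin{equation*}
    \|F_1^{(z)}\|_2^2\le e^{2\theta N}\sum_m\sum_\cB(C\alpha)^{\kappa(\cB)}\int_{\Delta_m}|\nabla_\cB p_m|^2\dd\sigma_\cB\le2e^{C\theta N}\|F_1\|_2^2.
  \end{equation*}

  \textit{Step~3: The non-anticipative case.} Let $t\in I_k$. On the first $k-1$ pieces we use \eqref{eq:onecell}. On the last one, Lemma~\ref{lem:cell}~(i) and (ii) and $|z|\le\alpha$ give
  \begin{equation*}
    \|(\Pi_k+zR_k)Y\|_2^2\le2\sum_{m\ge0}\Bigl(\|f_m\|^2+1_{\{m\ge2\}}(C\alpha)^m\int_{\Delta_m(I_k')}|f_m|^2\dd\sigma_{\{B_m\}}\Bigr).
  \end{equation*}
  We tensorize and integrate over $t$, which we regard as a further point $s_{m+1}$. If the last piece is selected, its $m_k\ge2$ points together with $t$ form a block $B$ with $|B|\ge3$ and $\kappa(B)=m_k$. The last inner gap of $B$ lies in $[0,h]$, where $\mu$ dominates Lebesgue measure. We may thus argue as in Step~2 on $\Delta_{m+1}$, with $N+1$ in place of $N$. Since $\|F\|_\Lambda^2=\sum_m\int_{\Delta_{m+1}}|p_m|^2$, we obtain $\|F^{(z)}\|_\Lambda^2\le4e^{C\theta N}\|F\|_\Lambda^2$.

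  \textit{Step~4: Choice of $z$.} Let $x:=N^3h$, so that $\theta N=\sqrt{|z|x}$, and normalize $F$ in the norm under consideration. If $x\ge1$, we take $z=1$ and find that $F^\pi-\bar F^\pi$ has norm at most $1+2e^{C\sqrt x}$. If $x<1$, then $F^{(z)}-F^{(0)}$ has norm at most $C$ on the circle $|z|=1/x$. The Schwarz lemma bounds its norm at $z=1$ by $Cx$. In both cases the bound is at most $\omega(Cx)$ after enlarging $C$.
\end{proof}

\subsection{Lower bound for the interpolation error}

The lower bound is produced by the mean of functionals of the form
\begin{equation*}
  H_l^I(\varphi):=J^I_{2l}\bigl(\varphi(G)\,e_1^{\otimes2l}\bigr),\qquad G(s):=\sum_{j=1}^l(s_{2j}-s_{2j-1}),
\end{equation*}
where $\varphi$ is a polynomial in one variable. We write $\Theta_x\varphi:=\varphi-\varphi(\cdot+x)$ for $x\in[0,\infty)$, and $\Theta_\infty\varphi:=\varphi$. The next lemma will rule out cancellations between different patterns.

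\begin{lemma}\label{lem:positivity}
  Let $l\in\N_0$ and let the piece $I_i'$ have length $a$. There is a random variable $X$ with values in $[0,a]\cup\{\infty\}$ and $\P(X\ge a/2)\ge4^{-l}$ such that, for all polynomials $\varphi$,
  \begin{equation*}
    \E\bigl[D_iH_l^{I_i'}(\varphi)\bigr]=\frac{(-a/2)^l}{l!}\,\E[\Theta_X\varphi(0)].
  \end{equation*}
\end{lemma}

\begin{proof}
  Under the uniform distribution on $\Delta_{2j}$ with $j\ge1$, the variable $G$ is a sum of $j$ of the $2j+1$ gaps. It therefore has the Beta density $\beta_j(y):=j\binom{2j}jy^{j-1}(1-y)^j$. Put $M_0:=\varphi(0)$ and $M_j:=\int_0^1\varphi(ay)\beta_j(y)\dd y$.

  In \eqref{eq:D}, the sets $Z$ of size $l-j$ describe all ways of inserting $l-j$ ordered double points among $2j$ ordered single points. Double points cancel in the alternating sum $G$, so integrating them out produces the factor $a^{l-j}/(l-j)!$. With $\vartheta:=a/h_i\le1$, we get
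  \begin{align*}
    \E\bigl[D_iH_l^{I_i'}(\varphi)\bigr]&=\sum_{j=0}^l\frac{(-a/2)^{l-j}}{(l-j)!}\cdot\frac{(2j)!}{2^jj!\,h_i^j}\cdot\frac{a^{2j}}{(2j)!}M_j=\frac{(-a/2)^l}{l!}\sum_{j=0}^l\binom lj(-\vartheta)^jM_j\\
    &=\frac{(-a/2)^l}{l!}\sum_{k=0}^l\binom lk\vartheta^k(1-\vartheta)^{l-k}\sum_{j=0}^k\binom kj(-1)^jM_j.
  \end{align*}
  For $k=0$, the inner sum is $\Theta_\infty\varphi(0)$. For $k\ge1$, it equals $\int_0^1\Theta_{ay}\varphi(0)\,b_k(y)\dd y$, where $b_k:=\sum_{j=1}^k\binom kj(-1)^{j-1}\beta_j$ has integral one. From $\sum_{j\ge1}\beta_j(y)u^j=2(1-y)u\,(1-4y(1-y)u)^{-3/2}$ we obtain
  \begin{equation*}
    \sum_{k\ge1}b_k(y)v^k=-\frac1{1-v}\sum_{j\ge1}\beta_j(y)\Bigl(\frac{-v}{1-v}\Bigr)^j=\frac{2(1-y)v}{(1-v)^{1/2}\bigl(1-(1-2y)^2v\bigr)^{3/2}}.
  \end{equation*}
  The right-hand side is a product of power series in $v$ with non-negative coefficients. Keeping only the constant term of the last factor gives $b_k(y)\ge2(1-y)2^{-(k-1)}$. Hence $b_k$ is a probability density with $\int_{1/2}^1b_k\dd y\ge4^{-k}$. We now draw $k$ from the binomial distribution above. We set $X:=\infty$ if $k=0$, and otherwise let $X/a$ have density $b_k$.
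\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
  Let $n\ge N\ge3$ and let $\pi$ be any partition with at most $n$ cells. Then $\cI(N,\pi)$ and $\cI_\Lambda(N,\pi)$ are at least $\omega(cN^3/n)$.
\end{theorem}

\begin{proof}
  Let $r,K\in\N$ satisfy
  \begin{equation}\label{eq:rK}
    r(2K+1)\le N\qquad\text{and}\qquad rK^2\le n.
  \end{equation}

  \textit{Step~1: The test functional.} The Fej\'er polynomial $\phi$ of degree $K-1$ is defined by
  \begin{equation*}
    \phi(\sin^2u)=\Bigl(\frac{\sin Ku}{K\sin u}\Bigr)^2=1-\frac2{K^2}\sum_{j,j'=1}^K\sin^2\bigl((j-j')u\bigr).
  \end{equation*}
  These expressions show that $0\le\phi(y)\le\min\{1,(K^2y)^{-1}\}$ and $\phi(y)\ge1-K^2y/3$ on $[0,1]$. Let
  \begin{equation*}
    \Phi(y):=\int_y^1\frac{(v-y)^{r-1}}{(r-1)!}\,\phi(v)^{2r}\dd v\qquad\text{and}\qquad F_t:=H_r^{(0,t]}(\Phi).
  \end{equation*}
  Since $2r+\deg\Phi\le r(2K+1)\le N$, Lemma~\ref{lem:chaos} shows that $F=\bl(\hbbW)$ for some $\bl\in\cL_N$. On $[0,1]$ we have $(-1)^j\Phi^{(j)}\ge0$ for $0\le j\le r$, and $(-1)^r\Phi^{(r)}=\phi^{2r}$. Bounding $v-y$ by $v$ gives $\Phi(y)\le2K^{-2r}\min\{1,(K^2y)^{-r}\}/r!$. Consequently,
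  \begin{equation}\label{eq:normF}
    \|F\|_\Lambda^2\le\|F_1\|_2^2=\int_0^1\Phi(y)^2\,\frac{y^{r-1}(1-y)^r}{(r-1)!\,r!}\dd y\le\frac{8K^{-6r}}{(r!)^4}.
  \end{equation}

  \textit{Step~2: Its bias.} Let $t\ge1/2$ and let $a_1,\ldots,a_k$ be the lengths of the pieces of $(0,t]$. By \eqref{eq:D} and \eqref{eq:tensor}, patterns with an odd entry do not contribute to $\E[F^\pi_t]$. On a pattern $(2l_1,\ldots,2l_k)$, the function $G$ is the sum of the corresponding functions of the pieces. Applying Lemma~\ref{lem:positivity} on each piece gives
  \begin{equation}\label{eq:bias}
    (-2)^r\,\E[F_t^\pi]=\sum_{l_1+\cdots+l_k=r}\ \prod_{i=1}^k\frac{a_i^{l_i}}{l_i!}\;\E\bigl[\Theta_{X_1}\cdots\Theta_{X_k}\Phi(0)\bigr],
  \end{equation}
  where the $X_i$ are independent, the law of $X_i$ depends on $l_i$, and $X_i=\infty$ if $l_i=0$. Let $x_1,\ldots,x_j$ be the finite values among the $X_i$. Then $j\le r$ and $x_1+\cdots+x_j\le1$, so
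  \begin{equation*}
    \Theta_{x_1}\cdots\Theta_{x_j}\Phi(0)=\int_0^{x_1}\!\!\cdots\int_0^{x_j}(-1)^j\Phi^{(j)}(y_1+\cdots+y_j)\dd y\ge0.
  \end{equation*}
  Put $x:=1/(8n)$, so that $rx\le K^{-2}$. If all $X_i\ge x$, the last expression is at least
  \begin{equation*}
    \Theta_x^j\Phi(0)\ge\Theta_x^r\Phi(0)\ge x^r\min_{[0,rx]}\phi^{2r}\ge(18n)^{-r}.
  \end{equation*}
  Here the first inequality holds because $\Theta_x^{i}\Phi(0)-\Theta_x^{i+1}\Phi(0)=\Theta_x^{i}\Phi(x)\ge0$ for $i<r$.

  The pieces with $a_i\ge1/(4n)$ have total length at least $1/4$. In \eqref{eq:bias} we keep only the terms with $l_i=0$ on all other pieces. By the multinomial theorem, their weights sum to at least $4^{-r}/r!$. For each of them, all $X_i\ge x$ with probability at least $4^{-r}$. Hence $|\E[F^\pi_t]|\ge(576n)^{-r}/r!$ for $t\ge1/2$. Since $\E[\bar F^\pi_t]=0$, we conclude from \eqref{eq:normF} that
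  \begin{equation}\label{eq:lowerrK}
    \min\{\cI(N,\pi),\cI_\Lambda(N,\pi)\}\ge\frac{r!}4\Bigl(\frac{K^3}{576n}\Bigr)^r.
  \end{equation}

  \textit{Step~3: Choice of $r$ and $K$.} Let $A:=576e^2$. Suppose first that $\sqrt{N^3/n}\ge250A^2$. We take $K:=\lceil4A\sqrt{n/N}\rceil\le5A\sqrt{n/N}$ and $r:=\lceil An/K^3\rceil$. Then
  \begin{equation*}
    2\le\frac{\sqrt{N^3/n}}{125A^2}\le\frac{An}{K^3}\le r\le\frac{2An}{K^3}.
  \end{equation*}
  This gives $rK^2\le2An/K\le n$ and $r(2K+1)\le6An/K^2\le N$, so \eqref{eq:rK} holds. Since $r!\ge(r/e)^r$, the right-hand side of \eqref{eq:lowerrK} is at least $e^r/4\ge\omega(r^2/4)\ge\omega(cN^3/n)$.

  In the remaining case, $N^3/n$ is bounded by a universal constant. We take $r:=1$ and $K:=\lfloor\min\{(N-1)/2,\sqrt n\}\rfloor\ge cN$. Then \eqref{eq:lowerrK} gives the bound $cN^3/n$, which is at least $\omega(cN^3/n)$ after decreasing $c$.
\end{proof}

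\subsection{The sampling error and the total error}

From now on, $\pi_n$ is the uniform partition with $n$ cells.

\begin{theorem}[Sampling error]\label{thm:sampling}
  Let $N\ge2$.
  \begin{enumerate}
    \item[(i)] For every partition $\pi$, both $\cS(N,\pi)$ and $\cS_\Lambda(N,\pi)$ are at most $CN\sqrt{|\pi|\log N}$. If $d=1$, then $\cS(N,\pi)\le CN^2|\pi|$.
    \item[(ii)] If $d\ge2$, then $\cS(N,\pi_n)\asymp\min\bigl\{1,N\sqrt{(\log N)/n}\bigr\}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $h$ be the mesh and $\gamma:=hN^2\log N$.

  (i) Write $F_1=\sum_mJ_m(p_m)$. If all entries of a pattern $\bm$ are at most one, then $\Delta_\bm$ is a box, and we let $\bar p_m$ be the average of $p_m$ on it. Elsewhere we put $\bar p_m:=0$. Then $\sum_mJ_m(\bar p_m)$ is $\cF_\pi$-measurable. By Poincar\'e's inequality on boxes, whose constant is independent of the dimension, and Proposition~\ref{prop:poly},
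  \begin{equation*}
    \|p_m-\bar p_m\|^2\le h^2\int_{\Delta_m}|\nabla p_m|^2\dd s+\sum_{j=1}^{m-1}\int_{\{g_j\le h\}}|p_m|^2\dd s\le C(h^2N^4+\gamma)\|p_m\|^2.
  \end{equation*}
  As $\cS\le1$, this proves $\cS^2\le C\gamma$. For $\cS_\Lambda$ we average, for fixed $t$, only on the boxes formed by cells that precede the cell of $t$. We then apply Proposition~\ref{prop:poly} on $\Delta_{m+1}$ with $s_{m+1}=t$.

  If $d=1$, the symmetric extension of $p_m$ to $[0,1]^m$ is Lipschitz, and we let $\bar p_m$ be its average on every box $I_{i_1}\times\cdots\times I_{i_m}$. Then $J_m(\bar p_m)$ is a linear combination of products of Hermite polynomials in the $\xi_i$, and only the gradient term remains in the estimate above.

  (ii) It remains to prove the lower bound. For $N\ge4$, take $m:=\lfloor N/2\rfloor$ and $p$ from Lemma~\ref{lem:log}. For $N\le3$, take $m:=2$ and $p:=\sqrt2$. Let $F_1:=J_m(p\,e_1\otimes e_2\otimes e_1\otimes\cdots)$, which has norm one. Let $A_j\subset\Delta_m$ be the set on which some cell contains $s_j$ and $s_{j+1}$ but no other point. On one cell, for scalar $f$,
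  \begin{equation*}
    \|\Pi_iJ_2(f\,e_1\otimes e_2)\|_2^2=h^{-2}\Bigl(\int_{\Delta_2(I_i)}f\dd s\Bigr)^2\le\frac12\|f\|^2,
  \end{equation*}
  and likewise for $e_2\otimes e_1$. The operators $\Pi_i$ preserve the chaos order, so different patterns remain orthogonal. Tensorizing, we get
  \begin{equation}\label{eq:collision}
    \cS(N,\pi_n)^2\ge\frac12\int_{\bigcup_jA_j}p^2\dd s.
  \end{equation}
  Assume $\gamma\le1$. The trace theorem on a triangle gives
  \begin{equation*}
    h\int_{\Delta_m^{\{j\}}\cap A_j}p^2\dd s\le C\int_{A_j}\bigl(p^2+|\nabla_{\{j,j+1\}}p|^2\bigr)\dd s.
  \end{equation*}
  By Proposition~\ref{prop:poly}~(iii) with $\alpha=1/(hN^2)$, the gradient terms sum over $j$ to at most $C(hN^2)^3\le C\gamma^2$. On $\Delta_m^{\{j\}}\setminus A_j$, and on $A_j\cap A_{j'}$ for $j\neq j'$, two of the gaps $g_1,\ldots,g_{m-1}$ are at most $h$. Proposition~\ref{prop:poly}~(ii) therefore yields
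  \begin{equation*}
    h\sum_j\int_{\Delta_m^{\{j\}}\setminus A_j}p^2\dd s+\sum_{j<j'}\int_{A_j\cap A_{j'}}p^2\dd s\le C\gamma^2.
  \end{equation*}
  On the other hand, $h\sum_j\int_{\Delta_m^{\{j\}}}p^2\dd s\ge c\gamma$ by the choice of $p$. Now \eqref{eq:collision} and Bonferroni's inequality give $\cS(N,\pi_n)^2\ge c\gamma-C\gamma^2$. This proves the claim if $\gamma\le\gamma_0$ for a small constant $\gamma_0$.

  If $\gamma>\gamma_0$, we use that $\cS$ increases with the level and pass to the largest $N'\ge2$ with $h(N')^2\log N'\le\gamma_0$. For this level, $h(N')^2\log N'\ge\gamma_0/4$. If there is no such $N'$, then $h\ge c$, and \eqref{eq:collision} with $m=2$ and $p=\sqrt2$ gives $\cS^2\ge h/2$.
\end{proof}

\begin{corollary}[Sampling theorem]\label{cor:main}
  Let $N\ge3$. Then
  \begin{align*}
    \cE(N,\pi_n)&\asymp \frac{N^3}{n}+1_{\{d\ge2\}}\,N\sqrt{\frac{\log N}{n}} &&\text{for } n\ge N^3,\\
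    \log\bigl(1+\cE(N,\pi_n)\bigr)&\asymp\log\bigl(1+\cE_\Lambda(N,\pi_n)\bigr)\asymp\sqrt{N^3/n} &&\text{for } N\le n\le N^3.
  \end{align*}
  Moreover, along any sequence of pairs $(N,n)$, each of $\cE(N,\pi_n)$ and $\cE_\Lambda(N,\pi_n)$ tends to zero if and only if $N^3/n\to0$.
\end{corollary}

\begin{proof}
  Combine \eqref{eq:split} with Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:sampling}. If $n<N$, apply Theorem~\ref{thm:lower} with $N$ in place of $n$.
\end{proof}

\begin{remark}
  The gap between $N^3$ and $N^2\log N$ can be closed without further observations. By \eqref{eq:tensor}, one obtains $\bar F^\pi_1$ from the same product over the cells as $F_1^\pi$, with the signature of each line segment replaced by the expected signature of the Brownian bridge with the same endpoints. Since $\bar F_1^\pi$ is the best $\cF_\pi$-measurable approximation of $F_1$, Theorem~\ref{thm:sampling}~\textup{(ii)} shows that for $d\ge2$ no method based on equidistant observations improves on $N^2\log N$.
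\end{remark}

\section{Approximation of Brownian functionals and stochastic differential equations}\label{sec:appl}

Let $\mathbb H$ be the Hilbert space of real-valued processes $Y$ that are progressively measurable for the augmented Brownian filtration and satisfy $\|Y\|_\Lambda<\infty$. It contains the components of strong solutions to stochastic differential equations with coefficients of linear growth, as considered in \cite[Corollary~5.2]{CP}. For $Y\in\mathbb H$, let $\bl_N$ minimize $\|Y-\bl(\hbbW)\|_\Lambda$ over $\cL_N$, and denote the minimum by $\epsilon_N(Y)$. Similarly, let $\bl_N^\pi$ minimize $\|Y-\bl(\hbbW^\pi)\|_\Lambda$. We have $\epsilon_N(Y)\to0$, by the chaos expansion, Lemma~\ref{lem:chaos} and the density of polynomials in $L^2(\Delta_{m+1})$.

\begin{corollary}\label{cor:ls}
  The following statements hold.
  \begin{enumerate}
    \item[(i)] If $N\ge2$ and $N^3|\pi|\le c$, then for every $Y\in\mathbb H$ both $\|Y-\bl_N(\hbbW^\pi)\|_\Lambda$ and $\|Y-\bl_N^\pi(\hbbW)\|_\Lambda$ are at most
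    \begin{equation*}
      \epsilon_N(Y)+C\bigl(N^3|\pi|+N\sqrt{|\pi|\log N}\bigr)\|Y\|_\Lambda.
    \end{equation*}
    \item[(ii)] Let $(n_N)_{N\in\N}$ be positive integers. Then $\bl_N(\hbbW^{\pi_{n_N}})\to Y$ in $\|\cdot\|_\Lambda$ for every $Y\in\mathbb H$ if and only if $\sup_NN^3/n_N<\infty$. Otherwise the approximations are unbounded for all $Y$ in a dense $G_\delta$-subset of $\mathbb H$.
  \end{enumerate}
  The same holds at the terminal time, with $\mathbb H$ replaced by the square-integrable functionals of $W$.
\end{corollary}

\begin{proof}
  (i) For small $c$, Theorems~\ref{thm:upper} and~\ref{thm:sampling} give $\cE_\Lambda\le C(N^3|\pi|+N\sqrt{|\pi|\log N})\le1/2$. Being orthogonal projections of $Y$, both $\bl_N(\hbbW)$ and $\bl_N^\pi(\hbbW^\pi)$ have norm at most $\|Y\|_\Lambda$. Hence
  \begin{equation*}
    \|Y-\bl_N^\pi(\hbbW^\pi)\|_\Lambda\le\|Y-\bl_N(\hbbW^\pi)\|_\Lambda\le\epsilon_N(Y)+\cE_\Lambda\|Y\|_\Lambda.
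  \end{equation*}
  Moreover, $\|\bl_N^\pi(\hbbW)\|_\Lambda\le2\|Y\|_\Lambda$, so that $\|\bl_N^\pi(\hbbW)-\bl_N^\pi(\hbbW^\pi)\|_\Lambda\le2\cE_\Lambda\|Y\|_\Lambda$.

  (ii) The norm of the linear operator $T_N\colon Y\mapsto\bl_N(\hbbW^{\pi_{n_N}})$ differs from $\cE_\Lambda(N,\pi_{n_N})$ by at most one. By Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower}, the latter with $n=\max\{n_N,N\}$, these norms are bounded if and only if $N^3/n_N$ is bounded. In that case $n_N\to\infty$, so $T_NY\to Y$ whenever $Y=\bl(\hbbW)$ for a fixed $\bl$. Such processes are dense in $\mathbb H$, and convergence follows for all $Y$. In the other case, the Banach--Steinhaus theorem applies. The proofs at the terminal time are identical.
\end{proof}

\begin{remark}\label{rem:ABPR}
  The estimates of \cite{ABPR} are uniform in the level for coefficients with $|\ell_w|\lesssim(\|w\|!)^{1/2-\epsilon}$, where $\epsilon>0$ and $\|w\|$ is the length of $w$ with the letter $0$ counted twice. By \cite[Theorem~3.3]{ABPR}, a target with such an expansion is approximated at level $N$ faster than geometrically. This excludes even the random variable $W^1_{1/2}$, whose kernel is a step function. Corollary~\ref{cor:ls} covers all square-integrable targets and shows that, in this generality, the number of steps has to grow like the cube of the level.
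\end{remark}

\begin{thebibliography}{ABPR26}

\bibitem[ABPR26]{ABPR}
E.~Abi Jaber, D.~Bastide, R.~P\'echeul, and C.~Rey, \emph{Convergence rates for truncated and discretised signature expansions}, arXiv:2611.16087 (2026).

\bibitem[BJA26]{BJA}
A.~Bourdon, B.~Jourdain, and H.~Andr\`es, \emph{Linear independence properties of the signature components of time-augmented stochastic processes}, arXiv:2601.10545 (2026).

\bibitem[CC80]{CC}
J.~M.~C. Clark and R.~J. Cameron, \emph{The maximum rate of convergence of discrete approximations for stochastic differential equations}, Stochastic Differential Systems, Lecture Notes in Control and Information Sciences, vol.~25, Springer, 1980, pp.~162--171.

\bibitem[CP26]{CP}
M.~Ceylan and D.~J. Pr\"omel, \emph{Global universality via discrete-time signatures}, arXiv:2603.09773 (2026).

\bibitem[CR92]{CR}
D.~Coppersmith and T.~J. Rivlin, \emph{The growth of polynomials bounded at equally spaced points}, SIAM J. Math. Anal. \textbf{23} (1992), 970--983.

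\bibitem[FR11]{FR}
P.~Friz and S.~Riedel, \emph{Convergence rates for the full Brownian rough paths with applications to limit theorems for stochastic flows}, Bull. Sci. Math. \textbf{135} (2011), 613--628.

\bibitem[FS26]{FS}
L.~E. Figueroa and B.~Sandoval-Le\'on, \emph{Jacobi-weighted $L^2$ Markov inequality on the simplex}, arXiv:2611.35982 (2026).

\bibitem[Hub26]{Huber}
F.~Huber, \emph{Weak and strong discretization errors for signatures of Gaussian processes, and optimal estimation of expected signatures under weak dependence}, arXiv:2611.08588 (2026).

\bibitem[KP92]{KP}
P.~E. Kloeden and E.~Platen, \emph{Numerical solution of stochastic differential equations}, Springer, 1992.

\bibitem[NX15]{NX}
H.~Ni and W.~Xu, \emph{Concentration and exact convergence rates for expected Brownian signatures}, Electron. Commun. Probab. \textbf{20} (2015).

\bibitem[Sze75]{Szego}
G.~Szeg\H{o}, \emph{Orthogonal polynomials}, fourth ed., American Mathematical Society, 1975.

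\bibitem[WH03]{WH}
T.~Warburton and J.~S. Hesthaven, \emph{On the constants in $hp$-finite element trace inverse inequalities}, Comput. Methods Appl. Mech. Engrg. \textbf{192} (2003), 2765--2773.

\end{thebibliography}

\end{document}
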